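\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\bfk}{\mathbf{k}}
\newcommand{\bfS}{\mathbf{S}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Ad}{Ad}

\title{Fictitious Landmark Orientations in EKF-SLAM:\\
What They Achieve and How Many Are Needed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To apply their symmetry-based Extended Kalman Filter (EKF) to multi-robot
Simultaneous Localization And Mapping (SLAM), Brossard, Barrau and Bonnabel
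give each point landmark an orientation that it does not physically have. We
ask what these extra states achieve and how many are needed. We first prove
that, over any fixed finite sequence of moves and observations, their filter is
consistent in the small-noise limit however unequal the noise levels are,
provided no observation is much more precise than the dead reckoning between
the two objects it relates. We then prove a converse for EKFs whose state,
error and retraction are smooth and independent of the noise covariances. On a
generic map with $K$ landmarks, such a filter needs a number of extra
coordinates linear in $K$. With fewer, one loop closure can multiply the error
on a precisely known distance by an unbounded factor. If the design is also
independent of the order in which landmarks are discovered, the least number of
extra coordinates that passes our loop-closing test is exactly $K-4$ in the
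plane (for $K\ge4$), and lies between $3K-354$ and $3K$ in space.
\end{abstract}

\section{Introduction}

The Extended Kalman Filter (EKF) has long been known to be overconfident when
used for Simultaneous Localization And Mapping (SLAM) \cite{julier}. The usual
diagnosis is that it acquires information about the global frame, which no
sensor provides \cite{ocekf}. Brossard, Barrau and Bonnabel \cite{bbb} gave a
general remedy: base the filter on a nonlinear error that is compatible with
the symmetry group of the problem.

Their multi-robot experiment contains a curious step. Each landmark, although
it is only a point, receives an orientation, namely that of the robot which saw
it first \cite[Section 5.1]{bbb}. With $K$ landmarks this adds $K$ coordinates
in the plane, and would add $3K$ in space. Compatibility does not require them.
One could measure all landmark errors with the current orientation error of one
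robot, as the single-robot invariant EKF does. It is thus natural to ask
\textbf{what the fictitious orientations achieve, and whether a smaller state
could achieve it too}.

The answer concerns maps in which some relations are known far better than
others. Suppose that a room was mapped with noise level $\sigma$, and that the
robot then closes a loop whose other parts have a level $\tau\gg\sigma$. The
update should turn the room through an angle of order $\tau$ without deforming
it. We prove the following.

\begin{enumerate}
\item Fix a finite sequence of moves and observations, with one or several
robots. Let $\eps$ be the largest noise level of a move or of a first sighting.
Let $\kappa\ge1$ bound the factor by which an observation is more precise than
the dead reckoning between the objects it relates. The filter with oriented
landmarks then matches an exactly consistent linear Kalman filter to within
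$O_P(\kappa\eps)$ standard deviations in every direction. No other ratio of
noise levels enters the bound (Theorem \ref{th:main}).

\item Consider any EKF whose state, error and retraction are smooth and do not
depend on the noise covariances, on a generic map in dimension $d=2$ or $3$. If
it has fewer than $\lfloor K/(6d-6)\rfloor$ extra coordinates, there is a loop
closure with $\kappa=1$ which, as $\tau\to0$ with $\sigma\ll\tau^2$, raises the
error on a distance between landmarks from order $\sigma$ to order $\tau^2$
(Theorem \ref{th:any}).

\item If moreover the design does not depend on the order in which landmarks
are discovered, then protecting all precisely known relations in the same test
takes at least $K-4$ extra coordinates in the plane and $3K-354$ in space
(Theorem \ref{th:blind}). The planar number is attained (Proposition
\ref{pr:sharp}).
\end{enumerate}

In this last class, one orientation per landmark is therefore optimal up to an
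additive constant. The orientations are useful even for a single robot.

\subsection{Relation to Earlier Work on SLAM}

The invariant EKF \cite{bb15,zhang}, the Observability Constrained (OC)-EKF
\cite{ocekf} and the affine EKF \cite{affine} keep the physical state, and make
the linearized model see the right unobservable directions. Song, Zhao and
Huang \cite{affine} give necessary and sufficient conditions for this property,
and Xu et al.\ \cite{xu} maintain it in distributed SLAM. Zhang et al.\
\cite{zhang} showed that the retraction matters as well as the error. Our lower
bounds exhibit a defect that no fixed error and retraction on the physical
state can remove.

The underlying phenomenon is known. Frese \cite{frese} described a map as
having ``certainty of relations despite uncertainty of positions'', discussed
the damage done by linearizing orientations, and asked that every aspect of a
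map be estimated nearly as well as the data allow. Local frames are a standard
response, in the form of submaps \cite{estrada} or anchored landmarks
\cite{sola}. Cohen, Korotkine and Forbes \cite{cohen} recently proved that
anchoring makes the unobservable subspace independent of the landmark
estimates. The merits of exponential coordinates for a single pose are
described in \cite{banana}.

The filter we analyze is thus not ours. What is new, to our knowledge, is a
bound on its actual error that is uniform in the noise levels, and lower bounds
on the state dimension of its competitors. Two of our proofs borrow geometric
ideas: Khovanskii's obstruction to straightening a family of circles
\cite{khovanskii}, and the projective invariance of infinitesimal rigidity
\cite{izmestiev}.

\subsection{Organization of the Paper}

Section \ref{sec:theory} describes the filter and proves the consistency
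result. Section \ref{sec:loop} turns to loop closing and proves the lower
bounds.

\section{General Theory}\label{sec:theory}

Let $d\in\{2,3\}$, let $G=SE(d)$ in homogeneous matrix form, and let $\fg$ be
its Lie algebra. We view any matrix
$\xi=\left(\begin{smallmatrix}\Omega&t\\0&0\end{smallmatrix}\right)$ as the
vector field $\xi p=\Omega p+t$ on $\bbR^d$. It belongs to $\fg$ when its
linear part $\Omega$ is skew. We write $\mathfrak t\subset\fg$ for the
translations and $\fg_p=\{\xi\in\fg:\xi p=0\}$ for the rotations about $p$. The
latter space has dimension $\binom d2$.

Robot poses and landmarks form the nodes of a finite tree. Its root $o$ is the
global frame, $X_o=I$. Every other node $v$ is joined by a \emph{link} to its
parent $v^-$, and
\begin{equation}\label{eq:link}
X_v=X_{v^-}\,U_v\exp(\sigma_vL_vz_v)\in G .
\end{equation}
Here $\sigma_v>0$ is a noise level and $z_v$ is a standard Gaussian vector.
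There are two kinds of links.
\begin{enumerate}
\item For a \emph{move}, $v^-$ is the robot's previous pose (the root, for an
initial pose), $U_v\in G$ is the odometry reading, and $L_v$ is a linear
isomorphism onto $\fg^v:=\fg$.
\item For a \emph{first sighting}, $v$ is a landmark, $v^-$ is the pose it is
seen from, $U_v$ is the translation by its measured relative position, and
$L_v$ is an isomorphism onto $\fg^v:=\mathfrak t$. Thus $X_v$ consists of the
landmark's position and of a copy of the observer's orientation.
\end{enumerate}
Every other observation $\alpha$ relates two existing nodes $a,b$ through
\begin{equation}\label{eq:obs}
y_\alpha=h_\alpha(X_a^{-1}X_b)-\sigma_\alpha z_\alpha .
\end{equation}
The vector $z$ that stacks all the $z_v$ and $z_\alpha$ is standard Gaussian.
The \emph{nominal} state $\bar X$ is obtained for $z=0$, and each $h_\alpha$ is
smooth near its nominal argument. Ranges, bearings, relative positions and
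observations between robots are all of this form.

\begin{definition}
A \emph{plan} consists of the tree, the data $U_v,L_v,h_\alpha$, and a finite
sequence of steps, each of which creates a node or processes a batch of
observations. A \emph{profile} is a choice of the levels
$\sigma_v,\sigma_\alpha$. Let $\sigma_{ab}$ be the largest level on the tree
path from $a$ to $b$. We set
\[
\eps=\max_v\sigma_v,\qquad
\kappa=\max\Big(1,\ \max_{\alpha\text{ relating }a,b}
\frac{\sigma_{ab}}{\sigma_\alpha}\Big).
\]
\end{definition}

Note that $\kappa$ compares an observation only with the links it spans. It can
equal $1$ while the ratio between the largest and smallest levels is arbitrary.

\subsection{EKF with Oriented Landmarks}

Following \cite[Sections 3.2, 3.3 and 5.1]{bbb}, each node has its own
right-invariant error and its own exponential retraction. We write the error as
$e_v=\log(X_v\hat X_v^{-1})$, with $e_o=0$, and call the resulting EKF the
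\emph{oriented filter}. It has two operations.
\begin{enumerate}
\item To create $v$, set $\hat X_v=\hat X_{v^-}U_v$ and extend the covariance
$P$ according to the linear model
$e_v=e_{v^-}+\sigma_v\Ad_{\hat X_v}L_vz_v$.
\item To process observations, compute the Kalman correction $\bfk=(\bfk_v)$
and the new $P$ as usual, with Jacobians taken at the current estimate. Then
replace each $\hat X_v$ by $\exp(\bfk_v)\hat X_v$.
\end{enumerate}
An implementation discards past robot poses. This has no effect on the
estimates and covariance of the remaining nodes, so we keep all nodes in the
analysis.

The range of $P$ is
$\calE=\{e:e_o=0,\ e_v-e_{v^-}\in\fg^v\text{ for all }v\}$. Corrections lie in
$\calE$, so a landmark and its parent always have the same estimated
orientation. Hence the true error lies in $\calE$ as well. On $\calE$ we use
the coordinates
\[
(\nabla e)_v=(e_v-e_{v^-})/\sigma_v\in\fg^v .
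\]
From now on $c,C>0$ denote constants that depend on the plan only, and may
change from line to line. Summing along paths gives
\begin{equation}\label{eq:path}
|e_a-e_b|\le C\sigma_{ab}|\nabla e|,\qquad |e_v|\le C\eps|\nabla e| .
\end{equation}

Let $A$ be the matrix with one block row for each link and each observation
processed so far, defined by
\begin{equation}\label{eq:rows}
\begin{aligned}
A_v\nabla e&=L_v^{-1}\Ad_{\hat X_v}^{-1}(\nabla e)_v,\\
A_\alpha\nabla e&=\sigma_\alpha^{-1}\,Dh_\alpha(\hat X_a^{-1}\hat X_b)
\big[\hat X_a^{-1}(e_b-e_a)\hat X_b\big].
\end{aligned}
\end{equation}
Each row is evaluated at the estimate available when it is added. In
information form, with $P$ inverted on $\calE$, the Kalman recursion reads
\begin{equation}\label{eq:info}
\|e\|_P^2:=e^TP^{-1}e=|A\nabla e|^2,\qquad
\nabla\bfk=(A_+^TA_+)^{-1}A_*^T\nu .
\end{equation}
Here an update appends the rows $A_*$ to $A$ to give $A_+$, and $\nu$ stacks
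the scaled innovations
$\nu_\alpha=(y_\alpha-h_\alpha(\hat X_a^{-1}\hat X_b))/\sigma_\alpha$.

\subsection{Information Along Partial Rigid Motions}

Proposition 2 of \cite{bbb} controls the information along rigid motions of the
whole state. The oriented filter also accounts correctly for rigid motions of a
part of it.

\begin{proposition}\label{pr:cut}
The following holds for every profile and all data on which the oriented filter
is defined.
\begin{enumerate}
\item Let $\calS$ be a set of nodes other than $o$ that separates no landmark
from its parent. Let $\xi_\calS\in\calE$ equal $\xi\in\fg$ on $\calS$ and $0$
elsewhere. A link or observation contributes to the information
$\|\xi_\calS\|_P^2$ only if it has exactly one end in $\calS$.
\item At each update $\sum_v|A_v\nabla\bfk|^2$ is at most the normalized
innovation squared. In other words, each link is corrected on the scale of its
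own noise level.
\end{enumerate}
\end{proposition}

\begin{proof}
Each row in \eqref{eq:rows} depends only on the difference of $e$ between its
two ends, which gives the first claim. For the second, $\nabla\bfk$ minimizes
$|A\zeta|^2+|\nu-A_*\zeta|^2$ over $\zeta$. The minimum is
$\nu^T(I+A_*(A^TA)^{-1}A_*^T)^{-1}\nu$, the normalized innovation squared.
\end{proof}

\subsection{Main Consistency Result}

Our benchmark is the Kalman filter for the model
\eqref{eq:link}--\eqref{eq:obs} linearized at $\bar X$ and driven by the same
$z$. Its covariance $\bar P$ is deterministic, and its error $\bar e$ has
exactly the law $\mathcal N(0,\bar P)$.

\begin{theorem}\label{th:main}
For each plan there are $c,C>0$ with the following property. For every profile,
on the event $\kappa\eps|z|\le c$, the oriented filter satisfies after every
step
\begin{gather}
\|e-\bar e\|_{\bar P}\le C\kappa\eps|z|^2,\label{eq:a}\\
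(1-C\kappa\eps|z|)\bar P\preceq P\preceq(1+C\kappa\eps|z|)\bar P,\label{eq:b}\\
|\hat X_a^{-1}\hat X_b-X_a^{-1}X_b|\le C\sigma_{ab}|z|
\quad\text{for all nodes }a,b.\label{eq:c}
\end{gather}
In particular, along any sequence of profiles with $\kappa\eps\to0$, the
normalized estimation error squared $\|e\|_P^2$ converges in law to a
chi-square variable with $\dim\calE$ degrees of freedom. The same holds for any
subset of the nodes, with the corresponding number of degrees of freedom.
\end{theorem}

\begin{proof}
Write $\log(\exp\xi\exp\zeta)=\xi+\zeta+F(\xi,\zeta)$. Then
$F(\xi,0)=F(-\xi,\xi)=0$ and $DF(0,0)=0$. For arguments of norm at most a small
$\delta$, the mean value theorem gives
\begin{equation}\label{eq:lip}
|F(\xi,\zeta)-F(\xi',\zeta')|\le C\delta\,(|\xi-\xi'|+|\zeta-\zeta'|).
\end{equation}
The proof rests on the fact that the same $F$ acts at every node, so that its
contributions nearly cancel across a precise link.

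Let $A^\dagger=(A^TA)^{-1}A^T$ and $\Delta=\nabla e-A^\dagger z$, where
$A^\dagger$ acts on the components of $z$ that index the rows of $A$. We show
by induction on the steps that all rows are evaluated within $C\eps|z|$ of
$\bar X$, and that
\begin{equation}\label{eq:ind}
|A\Delta|\le C\kappa\eps|z|^2 .
\end{equation}
There are finitely many steps, so we may increase $C$ and decrease $c$ at each
of them. Before the first step there is nothing to prove.

\emph{Consequences of the induction hypothesis.} Let $\bar A$ be the matrix
\eqref{eq:rows} evaluated at $\bar X$. The link rows form a block diagonal
matrix with bounded inverse. By \eqref{eq:path}, the map
$\nabla e\mapsto(e_b-e_a)/\sigma_\alpha$ has norm at most $C\kappa$. Therefore
\begin{equation}\label{eq:A}
|\zeta|\le C|A\zeta|,\quad|\zeta|\le C|\bar A\zeta|,\quad
\|A\|\le C\kappa,\quad\|A-\bar A\|\le C\kappa\eps|z| .
\end{equation}
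With \eqref{eq:ind} this gives $|\nabla e|\le C|z|$, and so
$|e_v|\le C\eps|z|$. By \eqref{eq:link} the true state is within $C\eps|z|$ of
$\bar X$. Hence so is the current estimate, and \eqref{eq:A} remains valid when
the rows of the next step are appended.

\emph{Creation of a node.} We have $\exp e_v=\exp e_{v^-}\exp w$ with
$w=\sigma_v\Ad_{\hat X_v}L_vz_v$. By \eqref{eq:lip},
$|F(e_{v^-},w)|\le C\eps|z||w|$, whence $|A_v\nabla e-z_v|\le C\eps|z|^2$. The
matrix $A$ gains an invertible diagonal block, so $A\Delta$ gains exactly the
component $A_v\nabla e-z_v$. Thus \eqref{eq:ind} persists.

\emph{Update.} We have
\begin{equation}\label{eq:rel}
X_a^{-1}X_b=\hat X_a^{-1}\exp\big(e_b-e_a+F(-e_a,e_b)\big)\hat X_b ,
\end{equation}
and $|F(-e_a,e_b)|\le C\eps|z||e_b-e_a|$ by \eqref{eq:lip}. We expand
$h_\alpha$ and use $|e_b-e_a|\le C\kappa\sigma_\alpha|z|$ to obtain
\[
\nu=A_*\nabla e-z_*+\rho,\qquad|\rho|\le C\kappa\eps|z|^2,
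\]
where $z_*$ is the noise of the batch. By \eqref{eq:info},
$A_+^TA_+(\nabla e-\nabla\bfk)=A^TA\nabla e+A_*^T(z_*-\rho)$, that is,
\[
\nabla e-\nabla\bfk-A_+^\dagger z
=A_+^\dagger\begin{pmatrix}A\Delta\\-\rho\end{pmatrix}.
\]
As $A_+A_+^\dagger$ is an orthogonal projector,
\begin{equation}\label{eq:step}
|A_+(\nabla e-\nabla\bfk-A_+^\dagger z)|\le|A\Delta|+|\rho|
\le C\kappa\eps|z|^2 .
\end{equation}
In particular $|\nabla\bfk|\le C|z|$ and $|\bfk_v|\le C\eps|z|$. The new error
is $e_v^+=e_v-\bfk_v+F(e_v,-\bfk_v)$. Applying \eqref{eq:lip} to the two ends
of each link and dividing by $\sigma_v$ yields
\[
|\nabla e^+-(\nabla e-\nabla\bfk)|
\le C\eps|z|\,(|\nabla e|+|\nabla\bfk|)\le C\eps|z|^2 .
\]
Since $\|A_+\|\le C\kappa$, this and \eqref{eq:step} complete the induction.

\emph{Conclusion.} The same computation without remainders gives
$\nabla\bar e=\bar A^\dagger z$. Let $\Pi=AA^\dagger$ and
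$\bar\Pi=\bar A\bar A^\dagger$. By \eqref{eq:A}, the matrix
$(I-\bar\Pi)\Pi=(I-\bar\Pi)(A-\bar A)A^\dagger$ has norm at most
$C\kappa\eps|z|$. The same holds for $(I-\Pi)\bar\Pi$, and hence for
$\Pi-\bar\Pi=(I-\bar\Pi)\Pi-\bar\Pi(I-\Pi)$. Now \eqref{eq:a} follows from
\[
\bar A(\nabla e-\nabla\bar e)=(\bar A-A)\nabla e+A\Delta+(\Pi-\bar\Pi)z .
\]
Next, \eqref{eq:A} gives
$\big||A\zeta|-|\bar A\zeta|\big|\le C\kappa\eps|z||\bar A\zeta|$, which
implies \eqref{eq:b} for $c$ small. The bound \eqref{eq:c} follows from
\eqref{eq:path} and \eqref{eq:rel}. Finally, \eqref{eq:a} and \eqref{eq:b} pass
to marginals, and the event $\kappa\eps|z|\le c$ has probability tending to one
when $\kappa\eps\to0$.
\end{proof}

In \eqref{eq:c} there is no term of order $\eps^2$, although the estimates
themselves move by amounts of order $\eps$. We now show that this property
cannot be had with few extra coordinates.

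\section{Application to Loop Closing}\label{sec:loop}

We start with the two best known filters on the physical state.

\begin{example}[Standard and invariant EKF]\label{ex:iekf}
Identify the plane with $\mathbb C$. Suppose the linear correction turns the
robot by $\theta$ and displaces landmark $j$ from $p_j$ by $\delta_j$. Suppose
also that it turns a precisely known segment by $\omega$, that is,
$\delta_1-\delta_2=\mathrm i\omega(p_1-p_2)$. The standard EKF multiplies the
squared length of the segment by $1+\omega^2$. The invariant EKF
\cite{bb15,bbb} returns the positions
$p_j+\frac{e^{\mathrm i\theta}-1}{\mathrm i\theta}\delta_j$, and so multiplies
it by
\[
1+\omega(\omega-\theta)\Big(\frac{\sin(\theta/2)}{\theta/2}\Big)^2 .
\]
With $\theta=0.1$ and $\omega=0.05$, a segment of $10$ m loses about $12.5$ mm,
however well it had been measured. The oriented filter applies one rigid motion
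to both ends when they receive the same correction.
\end{example}

One might hope to repair this with a better retraction, or with a few well
chosen extra states. To rule this out we need a test and a class of
competitors.

\subsection{A Loop-Closing Test}

Fix nominal poses $\bar T_1,\dots,\bar T_K,\bar T_R$ and nominal landmark
positions $p_1,\dots,p_K$. Each ordering of $\{1,\dots,K\}$ defines a
\emph{tour}. A robot starts at the origin, where it leaves a beacon (or a
parked second robot). For each $j$ in the given order, it moves to a pose $T_j$
and sees the landmark $\ell_j$ for the first time. It then moves to a final
pose $T_R$. There, in a single update, it observes the relative positions of
the beacon and of all landmarks. The readings $U_v$ are those that produce the
nominal values.

We test three kinds of pairs $(a,b)$, through the quantities
\[
g_{oj}=\ell_j,\qquad g_{Rj}=T_R^{-1}\ell_j,\qquad g_{ij}=|\ell_i-\ell_j|^2 .
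\]
To test $(a,b)$, we give the level $\sigma$ to the links on the path from $a$
to $b$. All other links, and the final observations, have the level
$\tau\ge\sigma$. Then $\kappa=1$ and $\eps\le\tau$. The quantity $g_{ab}$
depends only on the links of the path, so dead reckoning estimates it with
error $O_P(\sigma)$.

\begin{definition}\label{def:design}
A \emph{design with $r$ extra coordinates} is an EKF in the sense of
\cite[Algorithm 1]{bbb} with state $x=(T_R,\ell_1,\dots,\ell_K,\varphi)$. Here
$\varphi$ lies in a manifold of dimension $r$, and at the time of the update it
is a function of the history $(T_R,T_1,\dots,T_K,\ell_1,\dots,\ell_K)$. The
filter propagates the covariance of an error $\eta(x,\hat x)$, where
$\eta(\cdot,\hat x)$ is a chart centered at $\hat x$. It applies the Kalman
correction $e$ through a retraction $\psi$ with
$\eta(\psi(\hat x,e),\hat x)=e+O(|e|^2)$. The maps $\varphi,\eta,\psi$ are
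smooth near the nominal values and do not depend on the noise covariances. The
design is \emph{order-blind} if they are the same for all orderings.
\end{definition}

We assume neither compatibility nor equivariance. The standard, invariant and
affine EKFs are designs with $r=0$. The OC-EKF coincides with the standard EKF
up to and including the first update, so it is covered too.

\begin{definition}\label{def:tear}
A design \emph{tears} the pair $(a,b)$ on a given tour if, for some fixed
choice of the matrices $L_v$, its updated estimate $\hat x^+$ has the following
property. As $\tau\to0$ and $\sigma/\tau^2\to0$, the scaled error
$\tau^{-2}\big(g_{ab}(\hat x^+)-g_{ab}(x)\big)$ converges in law to a random
variable that is almost surely nonzero.
\end{definition}

When a pair is torn, its error divided by $\sigma$ tends to infinity in
probability. The filter has then destroyed knowledge that it had before the
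update, whatever covariance it reports. The oriented filter is an order-blind
design with $r=\binom d2K$, and by \eqref{eq:c} it tears no pair.

\subsection{Reduction to Quadratic Identities}

We write a first-order perturbation of the history as
$\bfk=(\xi_R,\xi_1,\dots,\xi_K,\delta_1,\dots,\delta_K)$, where
$T_j=\exp(\xi_j)\bar T_j$ (also for $j=R$) and $\ell_j=p_j+\delta_j$. Its
\emph{increment} $s_v$ along a move is the difference between the $\xi$'s of
the two poses, with $\xi=0$ at the root. Along the sighting of landmark $j$ it
is $\delta_j-\xi_jp_j$. The increments are linear coordinates for $\bfk$. Let
$\calD_{ab}$ be the subspace where they vanish along the path from $a$ to $b$.

Before its update, a design only propagates. Its estimate is therefore the
nominal state $\bar x$. By the chain rule its covariance, read in the tangent
space at $\bar x$, is the image of the linearized covariance of the history
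under
\[
\Lambda\bfk=(\xi_R,\ \delta_1,\dots,\delta_K,\ D\varphi\,\bfk).
\]
The observations depend only on $T_R$ and the $\ell_j$. It follows that
\begin{equation}\label{eq:Psi}
\hat x^+=\Psi(\Lambda\bfk),
\end{equation}
where $\bfk$ is the Kalman correction of the whole history, which is the same
for all designs, and $\Psi(u)=\psi(\bar x,D_1\eta(\bar x,\bar x)u)$. The map
$\Psi$ is smooth, with $\Psi(0)=\bar x$ and $D\Psi(0)=I$. Let $Q_{ab}(\bfk)$ be
the quadratic term in the Taylor expansion of $g_{ab}(\Psi(\Lambda\bfk))$.

\begin{proposition}\label{pr:red}
If $Q_{ab}$ does not vanish identically on $\calD_{ab}$, the design tears
$(a,b)$.
\end{proposition}

\begin{proof}
In the linearized model the increments are independent, with covariances
$\sigma_v^2\Sigma_v$. By the choice of $L_v$, each $\Sigma_v$ can be any
positive definite matrix. The linearized observation is $\sum_vH_vs_v$ plus
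noise. No $H_v$ is zero, because a move affects the observation of the beacon
and a sighting affects that of its landmark. If $\tilde y$ is the innovation,
the Kalman correction has increments
\begin{equation}\label{eq:incr}
s_v=\sigma_v^2\Sigma_vH_v^T\bfS^{-1}\tilde y,\qquad
\bfS=\tau^2I+\sum_v\sigma_v^2H_v\Sigma_vH_v^T .
\end{equation}
For a vector $\mu$, let $M\mu\in\calD_{ab}$ have increments $\Sigma_vH_v^T\mu$
off the path. Choose $\mu$ with $H_v^T\mu\ne0$ for every $v$. As $\Sigma_v$
varies, $\Sigma_vH_v^T\mu$ fills an open half-space, so $M\mu$ fills a nonempty
open subset of $\calD_{ab}$. We can thus fix the $\Sigma_v$ so that
$Q_{ab}\circ M$ is not identically zero.

In the limit, $\bfS/\tau^2\to\bfS_0\succ0$ and $\tilde y/\tau$ converges in law
to $y_0\sim\mathcal N(0,\bfS_0)$. By \eqref{eq:incr} the increments on the path
are $O_P(\sigma^2/\tau)=o_P(\tau^2)$, and $\bfk/\tau$ converges in law to
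$M\bfS_0^{-1}y_0$. The linear term of $g_{ab}(\Psi(\Lambda\bfk))$ is the
differential of $g_{ab}$, which vanishes on $\calD_{ab}$. Hence
\[
\tau^{-2}\big(g_{ab}(\hat x^+)-g_{ab}(\bar x)\big)\to
Q_{ab}(M\bfS_0^{-1}y_0)\quad\text{in law}.
\]
The limit is a nonzero polynomial in a nondegenerate Gaussian vector, so it is
almost surely nonzero. Finally
$g_{ab}(x)-g_{ab}(\bar x)=O_P(\sigma)=o_P(\tau^2)$.
\end{proof}

We will also use the infinitesimal rigidity of a complete graph.\footnote{Take
the affine field with the prescribed values at $d+1$ affinely independent
points. The quadratic form of its linear part vanishes on all edges of a
simplex, so this part is skew. The value at any further point is determined by
its $d+1$ equations with the vertices of the simplex.} If points $p_j$ affinely
span $\bbR^d$, then
\begin{equation}\label{eq:rigid}
(p_i-p_j)\cdot(u_i-u_j)=0\ \text{ for all }i,j
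\quad\Longleftrightarrow\quad u_j=\xi p_j\ \text{ for some }\xi\in\fg ,
\end{equation}
and $\xi$ is unique and linear in $(u_j)$. Below, a \emph{generic} map is one
for which $(p_1,\dots,p_K)$ avoids the zeros of a nonzero polynomial that
depends only on $d$ and $K$. The proofs specify the conditions.

\subsection{Lower Bound for Arbitrary Designs}

\begin{theorem}\label{th:any}
On a generic map and on every tour, a design with
$r<\lfloor K/(6d-6)\rfloor$ extra coordinates tears some pair of landmarks.
\end{theorem}

\begin{proof}
Suppose no such pair is torn, so that $Q_{ij}=0$ on $\calD_{ij}$ for all $i,j$.
Let $\Phi_j$ be the partial derivative of $\varphi$ with respect to $\xi_j$,
for $1\le j\le K$. There is a set $\calI$ of at most $r$ indices such that the
images of the $\Phi_i$, $i\in\calI$, span those of all the $\Phi_j$. The tour
contains more than $r$ disjoint blocks of $N=6d-6$ consecutive landmarks, so
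one block misses $\calI$. Relabel it $\{1,\dots,N\}$.

For $u\in\bbR^d$, let $\bfk(u)$ have $\delta_1=u$ and all other components
zero. Let $\beta_j(u)$ be the quadratic term of landmark $j$ in
$\Psi(\Lambda\bfk(u))$. If $2\le i<j\le N$, then $\bfk(u)\in\calD_{ij}$, so
\[
(p_i-p_j)\cdot(\beta_i(u)-\beta_j(u))=0 .
\]
Generically $p_2,\dots,p_N$ span $\bbR^d$ affinely. By \eqref{eq:rigid} there
is a quadratic map $\gamma:\bbR^d\to\fg$ with $\beta_j(u)=\gamma(u)p_j$ for
$2\le j\le N$. Put $\beta(u)=\beta_1(u)-\gamma(u)p_1$ and $q_j=p_j-p_1$.

Now fix $j\in\{2,\dots,N\}$ and $u\perp q_j$. There is a $\xi\in\fg$ with
$\xi p_1=u$ and $\xi p_j=0$. Modify $\bfk(u)$ by setting
$\xi_1=\dots=\xi_N=\xi$, and by choosing the $\xi_i$, $i\in\calI$, so that
$\sum_m\Phi_m\xi_m=0$. The modified vector lies in $\calD_{1j}$ and has the
same image under $\Lambda$. Therefore
\begin{equation}\label{eq:circ}
0=Q_{1j}(\bfk(u))=|u|^2-2q_j\cdot(\beta_1(u)-\beta_j(u))
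=|u|^2-2q_j\cdot\beta(u).
\end{equation}

Fix a nonzero skew matrix $\Omega_0$ and take $u=\Omega_0q_j$. The polynomial
$|\Omega_0q|^2-2q\cdot\beta(\Omega_0q)$ then vanishes at $q_2,\dots,q_N$. It is
a nonzero element of the space spanned by $|\Omega_0q|^2$ and the homogeneous
cubics. This space has dimension $5$ if $d=2$ and $11$ if $d=3$, that is,
$N-1$. Evaluation at $N-1$ generic points is injective on it, a contradiction.
\end{proof}

In the plane, \eqref{eq:circ} asks one map to send lines through the origin, to
second order, onto the circles through $p_1$ centered at the $p_j$. This is the
obstruction studied by Khovanskii \cite{khovanskii}. The proof shows that the
extra coordinates must overcome it separately in every block.

\subsection{Lower Bound for Order-Blind Designs}

\begin{theorem}\label{th:blind}
On a generic map, an order-blind design that tears no pair on any tour has
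$r\ge K-4$ if $d=2$, and $r\ge3K-354$ if $d=3$.
\end{theorem}

\begin{proof}
We may assume $K\ge d+3$. We take any $d+1$ landmarks to be affinely
independent and, if $d=3$, no $84$ of them to be zeros of a nonzero polynomial
of degree at most $6$. The latter condition is generic because these
polynomials form a space of dimension $\binom93=84$.

We restrict attention to corrections with $\delta_j=\xi_jp_j$ for all $j$. They
are parametrized by $\xi=(\xi_R,\xi_1,\dots,\xi_K)\in\fg^{K+1}$. Define
symmetric bilinear maps $B_R$ and $B_j$ by writing \eqref{eq:Psi} as
\[
\hat T_R^+=\exp\big(\xi_R+B_R(\xi,\xi)+O(|\xi|^3)\big)\bar T_R,\qquad
\hat\ell_j^+=\exp(\xi_j)p_j+B_j(\xi,\xi)+O(|\xi|^3).
\]
These maps do not depend on the ordering. We apply Proposition \ref{pr:red} to
$(o,j)$ with $j$ first, to $(R,j)$ with $j$ last, and to $(i,j)$ with $i,j$
consecutive. This gives
\begin{align}
B_j&=0&&\text{on }\{\xi_j=0\},\label{eq:W}\\
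B_j&=B_R\,p_j&&\text{on }\{\xi_j=\xi_R\},\label{eq:R}\\
(p_i-p_j)\cdot(B_i-B_j)&=0&&\text{on }\{\xi_i=\xi_j\}.\label{eq:P}
\end{align}
By polarization, each identity holds for any two arguments in the stated
subspace.

\emph{Step 1: solving the identities.} Let $[\zeta]_i$ be the vector with
$\zeta\in\fg$ in slot $i$ and zeros elsewhere. If $i,j$ are landmarks, possibly
equal, then \eqref{eq:W} and \eqref{eq:R} show that $B_R([\zeta]_i,[\zeta']_j)$
vanishes at every $p_m$ with $m\notin\{i,j\}$. It is therefore zero. Define
\[
\gamma_i(\zeta,\zeta')=B_R([\zeta]_R,[\zeta']_i)\in\fg .
\]
For $i\ne j$, evaluate \eqref{eq:R} at $[\zeta]_j+[\zeta]_R$ and $[\zeta']_i$.
Since $B_j([\zeta]_R,[\zeta']_i)=0$ by \eqref{eq:W}, we get
\begin{equation}\label{eq:cross}
B_j([\zeta]_j,[\zeta']_i)=\gamma_i(\zeta,\zeta')\,p_j .
\end{equation}
Next put $\gamma_j^s=\gamma_j(\zeta,\zeta')+\gamma_j(\zeta',\zeta)$ and
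$u_j=B_j([\zeta]_j,[\zeta']_j)-\gamma_j^sp_j$. By \eqref{eq:W} and
\eqref{eq:cross},
\[
B_j([\zeta]_i+[\zeta]_j,\ [\zeta']_i+[\zeta']_j)
=u_j+(\gamma_i^s+\gamma_j^s)p_j ,
\]
and likewise with $i$ and $j$ exchanged. The rigid field
$\gamma_i^s+\gamma_j^s$ drops out of \eqref{eq:P}, leaving
$(p_i-p_j)\cdot(u_i-u_j)=0$. By \eqref{eq:rigid},
$u_j=\gamma_0(\zeta,\zeta')p_j$ for a symmetric bilinear map $\gamma_0$ with
values in $\fg$. Altogether, whenever $\xi_R=\xi_R'=0$,
\begin{equation}\label{eq:struct}
B_j(\xi,\xi')=\Big[\gamma_0(\xi_j,\xi_j')+\sum_{i=1}^K\gamma_i(\xi_j,\xi_i')
+\sum_{i=1}^K\gamma_i(\xi_j',\xi_i)\Big]p_j .
\end{equation}

\emph{Step 2: rotations that the design does not record.} Let
\[
W=\{w\in\fg^{K+1}:\ w_R=0,\ \ w_j\in\fg_{p_j}\text{ for all }j,\ \
\Lambda w=0\}.
\]
The first two conditions make the physical components of $\Lambda w$ vanish, so
$\dim W\ge\binom d2K-r$. Let $\calJ$ be the set of $j$ such that $w_j\ne0$ for
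some $w\in W$, and choose such a value $n_j\in\fg_{p_j}$ for each $j\in\calJ$.
Then $\dim W\le\binom d2|\calJ|$. It suffices to prove that $|\calJ|\le4$ if
$d=2$ and $|\calJ|\le118$ if $d=3$.

By \eqref{eq:Psi}, adding $w\in W$ to $\xi$ does not change the updated state.
Its second-order terms give
\[
B_R(\xi,w)=0,\qquad B_j(\xi,w)+\tfrac14(\xi_jw_j+w_j\xi_j)p_j=0 .
\]
The first identity implies $\sum_i\gamma_i(\zeta,w_i)=0$ for all $\zeta$.
Define the affine vector field
\[
\Theta(\zeta,\zeta')=\gamma_0(\zeta,\zeta')+\tfrac14(\zeta\zeta'+\zeta'\zeta),
\]
which is symmetric in $\zeta,\zeta'$. By \eqref{eq:struct}, the second identity
becomes $[\Theta(\xi_j,w_j)+\sum_i\gamma_i(w_j,\xi_i)]p_j=0$ when $\xi_R=0$. We
take $\xi=[\zeta]_i$ and find, for all $j\in\calJ$ and $\zeta\in\fg$,
\begin{equation}\label{eq:two}
\gamma_i(n_j,\zeta)p_j=0\quad(i\ne j),\qquad\qquad
\gamma_j(n_j,\zeta)p_j+\Theta(\zeta,n_j)p_j=0 .
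\end{equation}

\emph{Step 3: eliminating the $\gamma_j$.} For $j\in\calJ$ let $E_j$ be the
space of linear maps $M:\fg\to\fg$ with $(Mn_j)p_j=0$. It contains the
identity. By \eqref{eq:two}, $\gamma_i(\cdot,\zeta)\in E_j$ for all
$j\in\calJ\setminus\{i\}$. Call $i\in\calJ$ \emph{redundant} if
$E_i\supset\bigcap_{j\in\calJ\setminus\{i\}}E_j$. In that case
$\gamma_i(n_i,\zeta)p_i=0$, so by \eqref{eq:two} the point $p_i$ belongs to
\[
Z=\{p\in\bbR^d:\text{ some nonzero }n\in\fg_p\text{ satisfies }
\Theta(\zeta,n)p=0\text{ for all }\zeta\in\fg\}.
\]
Let $p,p'\in Z$, with witnesses $n,n'$ whose linear parts are $\Omega,\Omega'$.
The field $\Theta(n,n')$ vanishes at both points, so its linear part
annihilates $u=p-p'$. This linear part is the sum of a skew matrix and
$\frac14(\Omega\Omega'+\Omega'\Omega)$. Hence
\begin{equation}\label{eq:perp}
(\Omega u)\cdot(\Omega'u)=0 .
\end{equation}

\emph{Step 4: counting in the plane.} Here \eqref{eq:perp} forces $u=0$, so $Z$
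has at most one point. Since $\fg_{p_j}=\bbR n_j$, the space $E_j$ consists of
the maps having $n_j$ as an eigenvector. Rotations about three non-collinear
points are linearly independent. A linear map of $\fg\cong\bbR^3$ with four
eigenvectors, any three of them independent, is a multiple of the identity. If
$|\calJ|\ge5$, every index of $\calJ$ is therefore redundant and $Z$ has at
least five points. We conclude that $|\calJ|\le4$.

\emph{Step 5: counting in space.} The $E_j$ lie in a space of dimension $36$
and share a line. Their intersection is thus already attained by at most $35$
of them, and all other indices are redundant.

Let $n$ be the rotation about $p$ with axis vector $\omega\in\bbR^3$. Then
$\Theta(\zeta,n)p$ is linear in $\omega$ and of degree at most $2$ in $p$. So
$Z$ is the set where an $18\times3$ matrix, with entries of degree at most $2$
in $p$, has a nonzero kernel. Suppose that $Z=\bbR^3$. Near a point $p$ of
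maximal rank there is then a continuous unit kernel vector $\omega(\cdot)$.
Take a unit vector $u\perp\omega(p)$ and $p'=p+tu$ with $t\ne0$. By
\eqref{eq:perp},
\[
(\omega(p)\times u)\cdot(\omega(p')\times u)=0 ,
\]
whereas the left side tends to $1$ as $t\to0$. Hence some $3\times3$ minor is a
nonzero polynomial. It has degree at most $6$ and vanishes on $Z$, so $Z$
contains at most $83$ landmarks. We conclude that $|\calJ|\le35+83=118$.
\end{proof}

\subsection{Sharpness in the Plane}

The number $4$ comes from projective geometry, and those four orientations can
indeed be dispensed with.

\begin{proposition}\label{pr:sharp}
Let $d=2$ and $K\ge4$, and suppose no three of $p_1,\dots,p_4$ are collinear.
There is an order-blind design with $r=K-4$ that tears no pair on any tour.
\end{proposition}

\begin{proof}
Let $\varphi$ consist of the orientations of $T_5,\dots,T_K$, and take any
error. It remains to define $\Psi$. Given $\bfk$, let $\zeta_j\in\fg$ have the
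same linear part as $\xi_j$ and satisfy $\zeta_jp_j=\delta_j$. Put
$\zeta_R=\xi_R$ and $\zeta_o=0$. The vector $\Lambda\bfk$ determines $\zeta_R$
and the $\zeta_j$ with $j\ge5$. For $j\le4$ it determines $\zeta_j$ modulo
$\fg_{p_j}$.

For $q=(q_1,\dots,q_4)$ near $(p_1,\dots,p_4)$, the lines $\fg_{q_j}$ form a
projective frame of $\fg$. So there is a smooth family $\Gamma(q)\in GL(\fg)$,
equal to the identity at $(p_1,\dots,p_4)$, with
$\Gamma(q)\fg_{p_j}=\fg_{q_j}$ for $j\le4$. Starting from the nominal state,
solve
\[
\dot\ell_j=\big(\Gamma(\ell_1,\dots,\ell_4)\zeta_j\big)\ell_j,\qquad
\dot T_R=\big(\Gamma(\ell_1,\dots,\ell_4)\zeta_R\big)T_R
\]
up to time $1$, and correct $\varphi$ additively. By the choice of $\Gamma$,
these equations do not depend on the representatives $\zeta_1,\dots,\zeta_4$.
They define a smooth map $\Psi$ near $0$, with $D\Psi(0)=I$. The same recipe
applies at nearby estimates.

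Let $\Gamma_t$ be the value of $\Gamma$ along the solution. Let $Y(\zeta)\in G$
be the value at time $1$ of the solution of $\dot Y=(\Gamma_t\zeta)Y$ started
at $I$. The object $a$ of a tested pair is moved by the rigid motion
$Y(\zeta_a)$, and $Y$ is Lipschitz near $0$, uniformly for small $\bfk$. Hence
\[
g_{ab}(\hat x^+)-g_{ab}(\bar x)=O(|\zeta_a-\zeta_b|).
\]
The difference $\zeta_a-\zeta_b$ is a signed sum of the increments along the
path from $a$ to $b$, so it is $O_P(\sigma^2/\tau)$ by \eqref{eq:incr}. The
error on $g_{ab}$ thus remains $O_P(\sigma)$.
\end{proof}

This proposition concerns the test only. We do not claim that the reduced
design satisfies Theorem \ref{th:main} on general plans.

\section{Conclusion}

The landmark orientations of \cite{bbb} allow each part of a map to be
corrected by its own rigid motion. On a fixed plan this makes the filter
consistent as soon as $\kappa\eps\to0$, however unequal the noise levels are.
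Among EKFs designed independently of the noise covariances, on generic maps, no
choice of error or retraction can replace a linear number of extra coordinates.
For order-blind designs, all but a bounded number of them are needed.

The constants of Theorem \ref{th:main} depend on the plan, so it says nothing
about arbitrarily long runs. Nor does it cover loop closures so precise that
$\kappa\eps$ is not small. The lower bounds do not apply to filters that adapt
their state or retraction to the covariance, for instance by opening a submap
after each poor odometry reading. The best constant in Theorem \ref{th:any},
and the exact number that should replace $354$ in Theorem \ref{th:blind},
remain open.

\end{document}
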